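# On the Limits of Listwise Comparisons for Exact Ranking in Random Utility Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far listwise comparisons can lower the sample complexity of exact ranking. Ren, Liu and Shroff showed that they give no gain under the multinomial logit model: $n$ items with adjacent pairwise gaps $\Delta$ need $\Omega(n\Delta^{-2})$ comparisons at every list size. They left more general models open. We determine the best possible exponent of $1/\Delta$ over *all* random utility models with i.i.d. noise.

- For algorithms that are correct under the minimal assumptions of that work, the exponent can drop from $2$ to $1$, and no further.
- If algorithms may also assume that better items win at least as often in every list, it can drop to $2/3$. It cannot drop further, even if the instance is known up to one adjacent swap.
- For bounded noise densities the two limits are $3/2$ and $1$, and uniform noise attains both.

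The lower bounds hold for every instance and allow unequal gaps. The matching algorithms know neither the noise nor the gaps.

## 1 Introduction

### 1.1 Background and motivation

In active ranking, a learner repeatedly shows a set of items and observes a noisy winner. The goal is to recover the whole order from few observations. Ren, Liu and Shroff [1] proved that, with pairwise comparisons and strong stochastic transitivity, each item costs the inverse square of its gap, up to logarithms. Under the multinomial logit (MNL) model, they proved the same lower bound for lists of any size. The limits of listwise ranking in more general models are posed as an open problem in [1, Section 3.3].

A lower bound in terms of pairwise gaps needs a model that ties lists to pairs. The standard choice is the random utility model, in which each item's score is its utility plus independent noise. MNL is the case of Gumbel noise.

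With other noise, a crowd of rivals can act as a sharp threshold that separates two nearly equal items. However, the crowd consists of items that must be ranked too. We show that this limits the gain, and we find the limit.

### 1.2 Models and problem statement

A comparison over a set $S\subseteq[n]$, $|S|\ge2$, returns $i\in S$ with probability $p_{i,S}$. Sets of every size are allowed, and each comparison costs one. We write $p_{i,j}$ for $p_{i,\{i,j\}}$.

*Assumptions.* The first three are the minimal assumptions of [1].

- **A1.** Comparisons are independent.
- **A2.** There is a unique true ranking $\succ$.
- **A3.** In every set, the best item has strictly the largest winning probability.
- **A4.** If $i\succ j$ and $i,j\in S$, then $p_{i,S}\ge p_{j,S}$.

Let $\mathcal C_{\min}$ be the class of instances satisfying A1–A3, and $\mathcal C_{\rm mon}$ the class satisfying A1–A4.

An *i.i.d. instance* $P$ consists of utilities $u_1>\dots>u_n$ and an atomless noise law $\mu$ on $\mathbb R$. Items are indexed in their true order only for the analysis. A comparison draws fresh independent $Z_j\sim\mu$ and returns the item of $S$ with the largest *score* $u_j+Z_j$. Let $F$ be the distribution function of $\mu$, and let $\bar F=1-F$.

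Every i.i.d. instance lies in $\mathcal C_{\rm mon}$. Indeed, if $j$ wins and $i\succ j$, exchanging their noises makes $i$ win. The inequality is strict for the best item, because with positive probability all noises are so close that it wins both before and after the exchange.

For independent $Z,Z'\sim\mu$, put $\Delta(d)=\mathbb P\{0<Z'-Z\le d\}$. The adjacent pairwise gaps are
$$\Delta_i:=p_{i,i+1}-\tfrac12=\Delta(u_i-u_{i+1}),\qquad i\in[n-1].$$
Let $d_k$ be the $k$-th smallest difference $u_i-u_{i+1}$, so that $\Delta(d_k)$ is the $k$-th smallest gap. Define
$$H(\alpha)=\sum_i\Delta_i^{-\alpha},\qquad H^*(\alpha)=\max_k\;k\,\Delta(d_k)^{-\alpha}.$$
Then $H(\alpha)/(1+\log n)\le H^*(\alpha)\le H(\alpha)$, and $H^*=H$ when the gaps are equal. On i.i.d. instances, the pairwise bounds of [1] are of order $H(2)$, up to logarithms.

**Definition 1.** Fix $\delta\in(0,1/12]$. An algorithm is *$\delta$-correct on a class* if, on each instance in the class, it halts with the true ranking with probability at least $1-\delta$. Its *cost* $N$ on an instance is the least $T$ such that it halts within $T$ comparisons with probability at least $3/4$.

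The expected number of comparisons is at least $N/4$, so our lower bounds also hold in expectation. Hidden constants are absolute unless stated otherwise.

### 1.3 Main results

The table gives the smallest achievable exponent of $1/\Delta$.

| Noise | Correct on $\mathcal C_{\min}$ | Correct on $\mathcal C_{\rm mon}$, or noise law known |
|---|:-:|:-:|
| Gumbel (MNL), from [1] | $2$ | $2$ |
| Best bounded or log-concave density | $3/2$ | $1$ |
| Best noise law | $1$ | $2/3$ |

First, we prove the lower bounds in the last row for every noise law and every utility vector (Theorem 1). No smoothness or tail condition is needed.

Second, we prove the stronger lower bounds in the middle row (Theorem 5).

Third, we give algorithms and instances that attain all four exponents (Theorem 9 and Corollary 10). On $\mathcal C_{\min}$ and $\mathcal C_{\rm mon}$, the bounds match up to constants when $\delta\le1/n$.

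## 2 Related works

Besides [1], the works [2, 3] show that winner feedback from long lists does not improve the worst-case order of approximate ranking under MNL. For top-$k$ selection under MNL, lists help on some instances [4]. For pairwise comparisons, knowing a regular parametric model gives at most logarithmic gains in the setting of [5].

The closest work beyond MNL is that of Vojnović and Yun [6], on passive estimation of utilities. They found that the error barely depends on the list size for many noise laws, but falls quadratically with it for some. The idea that the noise law can make long lists much more informative is theirs. In contrast to their estimation bounds, we show where the gain must stop for exact ranking, over all noise laws and all adaptively chosen lists.

Saha and Gopalan [7] study approximate best-item selection in random utility models. Their bounds are quadratic in the inverse accuracy, and their lower bound uses Gumbel noise. Alovisetti, Mussi and Metelli [8] give worst-case bounds for approximate ranking under log-concave noise, when the whole item set is shown in each round. These lower bounds exhibit a hard instance, so they do not limit what favorable noise can achieve. We know of no earlier listwise lower bound that grows with $1/\Delta$ and holds for every noise law.

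We use the standard change-of-measure method [9] and square-root confidence intervals [10]. Our algorithm repeats attempts that are safe even when a guessed parameter is wrong. We take this idea from [1].

## 3 Lower bound analysis

### 3.1 Generic lower bound for all noise laws

Let $P^i$ be the instance obtained from $P$ by exchanging the utilities of items $i$ and $i+1$.

**Theorem 1 (Lower bound for listwise ranking).** *Let $P$ be any i.i.d. instance, and let $N$ be the cost of an algorithm $\mathcal A$ on $P$.*

*(a) If $\mathcal A$ is $\delta$-correct on $\mathcal C_{\min}$, then $N=\Omega\big(H(1)\log\frac1\delta\big)$.*

*(b) If $\mathcal A$ is $\delta$-correct on $\mathcal C_{\rm mon}$, then $N=\Omega\big(H^*(2/3)\log\frac1\delta\big)$.*

*(c) If $\mathcal A$ is $\delta$-correct on $\{P,P^1,\dots,P^{n-1}\}$, then $N=\Omega\big(H^*(2/3)\big)$.*

**Remark.** In (c), the algorithm may know the noise law, the utility values, and the ranking up to one adjacent swap.

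*Proof sketch.* We use three lemmas, whose full proofs are in the supplementary material. The first confines the sharp features of a noise law to a set of small probability.

**Definition 2.** The law $\mu$ is *$(d,\theta)$-regular* if there is a Borel set $A$ with $\mu(A)\le\theta$ such that
$$\mu\big((s,t]\setminus A\big)\le\theta\,\bar F(t)\sqrt{F(t)}\qquad\text{whenever }0<t-s\le d. \tag{1}$$
It is *strongly* $(d,\theta)$-regular if the left side of (1) is also at most $\theta^2$.

**Lemma 2 (Every law is regular).** *For every $d>0$, every atomless law is strongly $(d,\,5\Delta(d)^{1/3})$-regular.*

The second lemma is the main step. Let $P_S$ be the law of the winner of $S$ under $P$, and define
$$\chi_i(S)=\sum_{j\in S}\frac{\big(P_S(j)-P^i_S(j)\big)^2}{\max\{P_S(j),P^i_S(j)\}},$$
with $0/0=0$ throughout. A well-placed cluster of items can make a particular pair easy to order. The lemma shows that this cannot happen for most pairs.

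**Lemma 3 (Information in one comparison).** *Suppose that $\mu$ is $(d_k,\theta)$-regular. There is a set $\mathcal G\subseteq[n-1]$ with $|\mathcal G|\ge k/2$ and the following properties.*

*(i) For every $S$, $\sum_{i\in\mathcal G}\chi_i(S)=O(\theta^2)$.*

*(ii) Under strong regularity, $\chi_i(S)=O(\theta^3)$ whenever $i\in\mathcal G$ and $i,i+1$ are the two best items of $S$.*

**Lemma 4 (From information to cost).** *Suppose that $\mu$ is $(d_k,\theta_k)$-regular for each $k$. In the three settings of Theorem 1, respectively,*
$$N=\Omega\Big(\sum_k\theta_k^{-3}\log\tfrac1\delta\Big),\qquad N=\Omega\Big(\max_k k\theta_k^{-2}\log\tfrac1\delta\Big),\qquad N=\Omega\Big(\max_k k\theta_k^{-2}\Big).$$
*The first bound requires strong regularity.*

Theorem 1 is Lemma 4 with $\theta_k=5\Delta(d_k)^{1/3}$. ∎

### 3.2 Model-specific lower bounds

Call $\mu$ *$\kappa$-flat* if some interval of length $L$ has mass at least $1/2$ and $\mu$ has a density bounded by $\kappa/L$. Every bounded density is $\kappa$-flat for some $\kappa$.

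A log-concave density with standard deviation $\sigma$ is bounded by $1/\sigma$ [11, Lemma 5.5]. By Chebyshev's inequality with $L=3\sigma$, it is therefore $3$-flat.

**Theorem 5 (Bounded densities).** *If $\mu$ is $\kappa$-flat, Theorem 1 holds with $\kappa^{-3/2}H(3/2)$ in place of $H(1)$, and with $\kappa^{-1}H^*(1)$ in place of $H^*(2/3)$.*

The method also recovers the MNL exponent of [1], and shows that Gaussian noise allows at most a logarithmic gain.

**Proposition 6.** *Suppose that all adjacent utility differences equal $d\le1$, and let $\Delta=\Delta(d)$. In Theorem 1(b) and (c), $H^*(2/3)$ may be replaced by $n\Delta^{-2}$ for standard Gumbel noise, and by $n\Delta^{-2}/\log(1/\Delta)$ for standard Gaussian noise.*

## 4 Algorithms and the upper bound for listwise ranking

The algorithm compares all unranked items at once. It removes the leaders when their win counts separate.

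**Subroutine 1: Peel$(S,r,\gamma)$**, for $r<|S|$. For $s=1,2,\dots$:

1. Compare $S$ afresh $2^s$ times. Sort the win counts as $W_{(1)}\ge W_{(2)}\ge\cdots$.
2. Let $L_s=\log(4ns^2/\gamma)$. If $\sqrt{W_{(j)}}-\sqrt{W_{(j+1)}}>2\sqrt{L_s}$ for all $j\le r$, return the first $r$ items in this order.

**Lemma 7 (Theoretical performance of Peel).** *With probability at least $1-\gamma$, both of the following hold.*

*(i) Under A1–A4, any output consists of the $r$ best items in the right order. For $r=1$, A1–A3 suffice.*

*(ii) Let $p_1\ge p_2\ge\cdots$ be the winning probabilities in $S$, and let $h=\min_{j\le r}(\sqrt{p_j}-\sqrt{p_{j+1}})$. Peel returns by the first stage with $2^sh^2>16L_s$.*

We also use the pairwise algorithm IIR of [1, Section 4]. Under A1–A3 and with probability at least $1-\gamma$, it ranks $k$ items whose pairwise gaps are all at least $\Delta$, using $O\big(k\Delta^{-2}(\log\log\Delta^{-1}+\log(k/\gamma))\big)$ comparisons. It does not need to know $\Delta$.

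**Algorithm 2: Iterative-Peeling-Ranking (IPR).** Let $\gamma=\delta/(2n^2)$, and let $C_0$ be a large absolute constant. For each $k=2,4,8,\dots$ with $k\le n$, start a new attempt with $S=[n]$. Peeled items are removed from $S$ and appended to the ranking. The algorithm has two versions.

- *Block version.* While $|S|\ge2k$, call Peel$(S,k,\gamma)$. Order the remaining items by Peel$(S,|S|-1,\gamma)$. Abandon the attempt after $C_0nk^2\log(n/\delta)$ comparisons.
- *Single version.* While $|S|>k$, call Peel$(S,1,\gamma)$. Order the remaining items by IIR with error $\gamma$. Abandon the attempt after $C_0nk^3\log(n/\delta)$ comparisons.

In parallel, alternating comparisons, run IIR on $[n]$ with error $\delta/2$. Return the first complete ranking obtained.

IPR is fast when the noise has a hard upper edge.

**Definition 3.** Let $k\ge2$ be a power of two. A *$k$-edge instance* has utilities $u_j=-j$ and noise $-V$. Here $V\ge0$ has a continuous distribution function $y$ that is concave on $[0,\infty)$ and satisfies $1/16\le k\,y(k)\le1/4$.

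**Lemma 8 (Separation in a long list).** *In a $k$-edge instance, let $p_1,\dots,p_K$ be the winning probabilities in a set of $K\ge k$ consecutive items. Then $\sqrt{p_i}-\sqrt{p_{i+1}}=\Omega(k^{-3/2})$ for all $i<\min\{K,2k\}$.*

**Theorem 9 (Theoretical performance of IPR).** *The block version is $\delta$-correct on $\mathcal C_{\rm mon}$, and the single version is $\delta$-correct on $\mathcal C_{\min}$. On a $k$-edge instance with gap $\Delta$ and $n\ge k$, the following bounds hold with probability at least $1-\delta$.*

- *The block version uses $O(nk^2\log(n/\delta))$ comparisons.*
- *If also $n\ge\Delta^{-2}$, the single version uses $O(nk^3\log(n/\delta))$ comparisons.*

**Corollary 10 (The exponents are optimal).** *Each row below gives i.i.d. instances with equal, arbitrarily small gaps $\Delta$. For $n\ge\Delta^{-2}$, IPR has cost $O(n\Delta^{-\alpha}\log(n/\delta))$ on them, with $\alpha$ as shown. In the last row the constant depends on $\beta$.*

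| Law of $V=-Z$ | Utility spacing | Single version | Block version |
|---|:-:|:-:|:-:|
| $\frac1{8k}\mathrm{Unif}[0,k]+(1-\frac1{8k})\mathrm{Unif}[0,k^3]$, with $k\ge8$ a power of two | $1$ | $1$ | $2/3$ |
| $\mathrm{Unif}[0,1]$ | small $d$ | $3/2$ | $1$ |
| $\mathbb P\{V\le v\}=v^\beta$ on $[0,1]$, with $\frac12<\beta\le1$ | small $d$ | $\frac{3\beta}{1+\beta}$ | $\frac{2\beta}{1+\beta}$ |

**Remark.** For $\delta\le1/n$, the first row matches Theorem 1(a) and (b) up to constants, and the second row does the same for Theorem 5. For constant $\delta$, they match part (c) up to a factor $\log n$. The noise law in the first row depends on $\Delta$. The last row shows that fixed laws come arbitrarily close to the same exponents.

On all these instances, an algorithm that is correct on either class and compares only pairs needs $\Omega(n\Delta^{-2}\log(1/\delta))$ comparisons [1, Theorem 1]. Thus lists give a polynomial gain even under the original assumptions A1–A3.

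## 5 Conclusion

Within i.i.d. random utility models, listwise comparisons can lower the gap exponent of exact ranking from $2$ to $1$ under minimal assumptions, and to $2/3$ under monotonicity. No noise law allows more, and knowing the model does not improve the exponent $2/3$.

Two questions remain. Our algorithms use long lists, and we have not determined the trade-off when the list size is capped. We also do not know whether $H^*$ can be replaced by $H$ in Theorem 1(b) and (c), which would gain at most a factor $1+\log n$.

## References

1. W. Ren, J. Liu and N. B. Shroff. On sample complexity upper and lower bounds for exact ranking from noisy comparisons. *NeurIPS*, 2019. arXiv:1909.03194.
2. W. Ren, J. Liu and N. B. Shroff. PAC ranking from pairwise and listwise queries: Lower bounds and upper bounds. arXiv:1806.02970, 2018.
3. A. Saha and A. Gopalan. Active ranking with subset-wise preferences. *AISTATS*, 2019.
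4. X. Chen, Y. Li and J. Mao. A nearly instance optimal algorithm for top-k ranking under the multinomial logit model. *SODA*, 2018.
5. R. Heckel, N. B. Shah, K. Ramchandran and M. J. Wainwright. Active ranking from pairwise comparisons and when parametric assumptions do not help. *Annals of Statistics*, 47(6), 2019.
6. M. Vojnović and S.-Y. Yun. Parameter estimation for Thurstone choice models. arXiv:1705.00136, 2017. Preliminary version in *ICML*, 2016.
7. A. Saha and A. Gopalan. Best-item learning in random utility models with subset choices. arXiv:2002.07994, 2020.
8. D. Alovisetti, M. Mussi and A. M. Metelli. Learning a ranking from human feedback in log-concave random utility models. arXiv:2610.07973, 2026.
9. E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.
10. M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics*, 10, 1959.
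11. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3), 2007.

# Supplementary material

## A Proofs

### A.1 Proof of Lemma 2

Let $\theta=5\Delta(d)^{1/3}$. If $\theta\ge1$, take $A=\mathbb R$. Otherwise let $\rho(z)=\mu([z-d,z+d])$, so that $\int\rho\,d\mu=2\Delta(d)$, and take
$$A=\{F\le\theta/3\}\cup\{\bar F\le\theta/3\}\cup\{\rho\ge\theta^2/12\}. \tag{2}$$
By Markov's inequality, $\mu(A)\le2\theta/3+24\Delta(d)/\theta^2\le\theta$.

Suppose that $t-s\le d$ and that $(s,t]$ contains some $z\notin A$. Then $\mu((s,t])<\theta^2/12$. Moreover, $F(t)\ge\theta/3$ and $\bar F(t)\ge\theta/3-\theta^2/12\ge\theta/4$. Hence
$$\bar F(t)\sqrt{F(t)}\ge\tfrac12\min\{F(t),\bar F(t)\}\ge\theta/8.$$
Both conditions of Definition 2 follow. ∎

### A.2 Proof of Lemma 3

Let $A$ be as in Definition 2. Fix $z_0$ with $F(z_0)=1/2$, and put $A^-=A\cap(-\infty,z_0]$ and $A^+=A\setminus A^-$. Let $I_i=(u_{i+1},u_i]$. These intervals are disjoint.

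**Step 1: choosing $\mathcal G$.** Let $B$ index $k$ shortest intervals $I_i$. Each has length at most $d_k$, and $B$ includes all intervals shorter than $d_k$.

Fix $x\in\mathbb R$. For $i\in B$, let $n_i$ count the points $u_l+x$, $l\in[n]$, that lie in $I_i$. If $n_i\ge1$, these points span $n_i-1$ adjacent differences, all smaller than $d_k$ and therefore indexed by $B$. Different $i$ use different indices. Thus $\sum_{i\in B}n_i\le2k$.

Define
$$\psi_i(z)=\sum_{l\in[n]}\mu\big(A\cap(z-u_l+I_i)\big),\qquad w(z)=\mu\big(A\cap[z,\infty)\big).$$
Apply the count with $x=z'-z$ and integrate over $z'\in A$. This gives $\sum_{i\in B}\psi_i(z)\le2k\theta$ for every $z$.

Since $\mu$ is atomless, $\int_Aw^{-1/2}d\mu=2\sqrt{\mu(A)}\le2\sqrt\theta$. By Markov's inequality, at least $k/2$ indices $i\in B$ satisfy
$$\int_A\psi_i\,w^{-1/2}\,d\mu\le8\theta^{3/2},\qquad\text{and hence}\qquad\int_A\psi_i\,d\mu\le8\theta^2. \tag{3}$$
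The second inequality uses $w\le\theta$. Let $\mathcal G$ be the set of these indices.

**Step 2: moving one item.** Fix $S$. From now on, $i$ ranges over the indices in $\mathcal G$ for which $S$ meets $\{i,i+1\}$. The other indices have $\chi_i(S)=0$.

Call $j(i)=\min(S\cap\{i,i+1\})$ the *mover*, and call the other members of $S$ its *rivals*. Each item is the mover for at most two indices. Let $Z$ be the mover's noise, $M$ the largest rival score, and $\ell$ the rival attaining it.

Up to a null set, $\mathcal E=\{M-Z\in I_i\}$ is the event that the mover wins with utility $u_i$ but loses with utility $u_{i+1}$. Suppressing the index $i$, put
$$p=\mathbb P\{M-Z\le u_i\},\qquad D=\mathbb P(\mathcal E),$$
$$q_l=\mathbb P(\mathcal E,\ \ell=l),\qquad r_l=\mathbb P\{M-Z>u_{i+1},\ \ell=l\}.$$

If $S$ contains exactly one of $i,i+1$, then
$$\chi_i(S)=\frac{D^2}{p}+\sum_l\frac{q_l^2}{r_l}. \tag{4}$$
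If it contains both, then $P^i_S$ only exchanges their winning probabilities. Lowering the mover's utility to $u_{i+1}$ makes these probabilities equal, so $p_{i,S}-p_{i+1,S}=D+q_{i+1}\le2D$. In this case
$$\chi_i(S)\le8D^2/p. \tag{5}$$

**Step 3: four bounded sums.** Let $\tau_i(z)$ be the probability that at most two rivals score above $u_i+z$. This is nondecreasing in $z$. Put
$$t_i=\int\tau_i\,d\mu,\qquad a_i=\mathbb P\{Z\in A,\ M-Z\le u_i\},\qquad b_i=\mathbb P\{Z\in A,\ M-Z\le u_{i+1}\}.$$
Then $b_i\le a_i\le p\le t_i$ and $a_i\le\theta$. We claim that
$$\sum_i(a_i-b_i)\le\theta,\quad\sum_i\big(\sqrt{a_i}-\sqrt{b_i}\big)\le\sqrt\theta,\quad\sum_it_i\le7,\quad\sum_i\tau_i(z_0)\le12. \tag{6}$$

If $i<i'$, then $u_{i'}\le u_{i+1}$ and $j(i)\le j(i')$. The rivals for $i'$ are therefore those for $i$, with at most one replaced by a better item. It follows that $a_{i'}\le b_i$, so the first two sums telescope.

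For the same reason, $t_{i'}$ is at most the probability under $P$ that $j(i)$ has one of the three highest scores in $S$. Applying this to successive indices gives $\sum_it_i\le1+2\cdot3$.

Let $s_j$ count the items of $S$ that are better than $j$. Each of the $s_{j(i)}$ items better than the mover scores above $u_i+z_0$ with probability at least $1/2$. Therefore
$$\sum_i\tau_i(z_0)\le2\sum_{s\ge0}\mathbb P\{\mathrm{Bin}(s,1/2)\le2\}=12.$$

**Step 4: conditioning on the mover's noise.** For a rival $l$ and $z\in\mathbb R$, write
$$J_l=z-u_l+I_i,\qquad F_l=F(z+u_i-u_l),\qquad G(z)=\prod_lF_l,\qquad G_l(z)=\prod_{l'\ne l}F_{l'}.$$
The products run over rivals. Then $p=\int G\,d\mu$ and $a_i=\int_AG\,d\mu$. For every Borel set $C$,
$$\mathbb P(\mathcal E,\ Z_\ell\in C\mid Z=z)\le\sum_l\mu(J_l\cap C)\,G_l(z). \tag{7}$$

For $C\subseteq A$, the right side is at most $\psi_i(z)\max_lG_l(z)$. For $C=A^c$, (1) bounds it by $\theta\lambda(z)$, where
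$$\lambda(z)=\sum_l(1-F_l)\sqrt{F_l}\,G_l(z).$$

Let $\pi_r$ be the probability that exactly $r$ rivals score above $u_i+z$. Then $G_l\le\pi_0+\pi_1$ and $\lambda\le\pi_1$. In the expansion of $\lambda^2$, the diagonal terms sum to at most $G\pi_1$, and the other terms sum to at most $2G\pi_2$. Hence
$$G_l\le\tau_i,\qquad\lambda\le\tau_i,\qquad\lambda^2\le2G\tau_i. \tag{8}$$

**Step 5: the mover's term.** Split $D=D_1+D_2+D_3+D_4$ according to the four cases below. Then $D^2\le4\sum_{c=1}^4D_c^2$.

*Case 1: $Z\notin A$.* Given $M$, the event $\mathcal E$ confines $Z$ to an interval of length at most $d_k$ with right endpoint $M-u_{i+1}$. By (1),
$$D_1\le\theta\,\mathbb E\,\bar F(M-u_{i+1})\le\theta p. \tag{9}$$
Thus $\sum_iD_1^2/p\le\theta^2\sum_it_i\le7\theta^2$.

*Case 2: $Z\in A$ and $Z_\ell\notin A$.* By (7) and (8), $D_2\le\theta\int_A\sqrt{2G\tau_i}\,d\mu$. The Cauchy–Schwarz inequality gives
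$$D_2^2/p\le2\theta^2\min\{t_i,\theta\}. \tag{10}$$
Thus $\sum_iD_2^2/p\le14\theta^2$.

*Case 3: $Z\in A$ and $Z_\ell\in A^+$.* If $J_l$ meets $A^+$, then $F_l\ge1/2$, so $G_l\le2G$. Hence $D_3\le2\int_A\psi_iG\,d\mu$.

Since $G$ is nondecreasing, $G(z)w(z)\le a_i$. Since also $G\le1$, we get $G\le\sqrt{a_i/w}$. Now (3) yields
$$D_3\le16\,\theta^{3/2}\sqrt{a_i}. \tag{11}$$
We also have $D_3\le a_i-b_i\le2\sqrt{a_i}\,(\sqrt{a_i}-\sqrt{b_i})$. Multiplying the two bounds and using $a_i\le p$,
$$\sum_iD_3^2/p\le32\,\theta^{3/2}\sum_i\big(\sqrt{a_i}-\sqrt{b_i}\big)\le32\theta^2.$$

*Case 4: $Z\in A$ and $Z_\ell\in A^-$.* If $\ell=l$, every rival better than $l$ has noise below $z_0$. There are at least $s_l-1$ such rivals, so
$$D_4\le\sum_{l\in S}2^{1-s_l}\,(\mu\otimes\mu)\{(z,z')\in A\times A:\ u_l+z'-z\in I_i\}.$$
The intervals $I_i$ are disjoint and $D_4\le p$. Hence $\sum_iD_4^2/p\le\sum_iD_4\le4\theta^2$.

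Together, the four cases give $\sum_iD^2/p=O(\theta^2)$.

**Step 6: the rivals' term.** Put $Y=M-u_{i+1}$, so that $r_l=\mathbb E[F(Y);\ \ell=l]$. Split $q_l=q_l^0+q_l^++q_l^-$ according to whether $Z$ lies in $A^c$, $A^+$ or $A^-$.

By (1), $q_l^0\le\theta\,\mathbb E[\bar F(Y)\sqrt{F(Y)};\ \ell=l]$. By Cauchy–Schwarz,
$$\sum_l(q_l^0)^2/r_l\le\theta^2\,\mathbb E\,\bar F(Y)\le\theta^2t_i.$$

On $\mathcal E$ we have $Z<Y$, and $\mu(A^+\cap(-\infty,Y))\le\theta\,\mathbf 1\{Y>z_0\}\le2\theta F(Y)$. Thus $q_l^+\le2\theta r_l$, and
$$\sum_l(q_l^+)^2/r_l\le2\theta\sum_lq_l^+\le2\theta(a_i-b_i).$$

Finally, $q_l^-\le r_l$. By (7), (8) and (3),
$$\sum_l(q_l^-)^2/r_l\le\mathbb P(\mathcal E,\ Z\in A^-)\le\int_{A^-}(\theta+\psi_i)\,\tau_i\,d\mu\le9\theta^2\tau_i(z_0).$$

By (6), each of these three bounds sums over $i$ to $O(\theta^2)$. With Step 5, (4) and (5), this proves (i).

**Step 7: the two best items.** Assume strong regularity, and let $i,i+1$ be the two best items of $S$.

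Conditioning on $M$ now also gives $D_1\le\theta^2$, so (9) gives $D_1^2/p\le\theta^3$. By (10) and (11), $D_2^2/p\le2\theta^3$ and $D_3^2/p\le256\theta^3$.

Every rival has utility at most $u_{i+1}$. In Case 4 we therefore have $Z<Z_\ell\le z_0$. Also, every factor $F_l$ is at least $1/2$ at $z=z_0$. Hence, for $z\le z_0$,
$$G_l(z)\le G_l(z_0)\le2G(z_0)\le4p.$$
By (7) and (3), $D_4\le32\theta^2p$. Since $D_4\le\mu(A)\le\theta$, we get $D_4^2/p\le32\theta^3$. Now (5) proves (ii). ∎

### A.3 Proof of Lemma 4

Stop $\mathcal A$ after $N$ comparisons, and let $S_1,S_2,\dots$ be the sets it compares. Under $P$, it outputs $1\succ\dots\succ n$ with probability at least $3/4-\delta\ge2/3$. Under any instance $Q$ of its class with another ranking, this probability is at most $\delta$. The chain rule and data processing for relative entropy give
$$\mathbb E_P\sum_t\mathrm{KL}(P_{S_t}\|Q_{S_t})\ge\tfrac23\log\tfrac1\delta-\log2\ge\tfrac13\log\tfrac1\delta. \tag{12}$$
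Write $X_i=\mathbb E_P\sum_t\chi_i(S_t)$. We use the inequality $\mathrm{KL}(a\|b)\le\sum_j(a_j-b_j)^2/b_j$.

**Setting (b).** Let $Q_S=\frac13P_S+\frac23P_S^i$ for all $S$. We check that $Q\in\mathcal C_{\rm mon}$, with the ranking of $P^i$.

Every pair other than $\{i,i+1\}$ is ordered alike in $P$ and $P^i$. Its inequality passes to $Q$, and is strict whenever it is strict in $P^i$. For the remaining pair,
$$Q_S(i+1)-Q_S(i)=\tfrac13(p_{i,S}-p_{i+1,S})\ge0,$$
with strict inequality when they are the two best items of $S$.

We have $\mathrm{KL}(P_S\|Q_S)\le\frac43\chi_i(S)$, so (12) gives $X_i\ge\frac14\log\frac1\delta$. Summing over the set $\mathcal G$ of Lemma 3,
$$\tfrac k8\log\tfrac1\delta\le\sum_{i\in\mathcal G}X_i=O(N\theta_k^2).$$

**Setting (a).** Use the same mixture on sets whose two best items are $i,i+1$, and let $Q_S=P_S$ on all other sets. The swap does not change the best item of any other set, so $Q\in\mathcal C_{\min}$.

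Let $T_i$ count the comparisons of sets whose two best items are $i,i+1$. Let $c_i$ be the maximum of $\chi_i$ over those sets. By (12), $\mathbb E_PT_i\ge\log(1/\delta)/(4c_i)$. Each comparison counts toward at most one $T_i$, so
$$N\ge\tfrac14\log\tfrac1\delta\,\sum_ic_i^{-1}.$$
By Lemma 3(ii), the $\lceil k/2\rceil$-th smallest $c_i$ is $O(\theta_k^3)$ for every $k$. Each position arises from at most two values of $k$. Hence $\sum_ic_i^{-1}=\Omega(\sum_k\theta_k^{-3})$.

**Setting (c).** We show that $X_i>1/64$ for every $i$. Summing over $\mathcal G$ then finishes the proof as in (b).

Suppose that $X_i\le1/64$. Abort the algorithm just before any comparison that would raise $\sum_t\chi_i(S_t)$ above $1/16$. By Markov's inequality, this happens under $P$ with probability at most $1/4$. The modified algorithm outputs $1\succ\dots\succ n$ with probability at least $5/12$ under $P$, and at most $1/12$ under $P^i$.

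Let $R_S=(P_S+P_S^i)/2$. Both $\mathrm{KL}(P_S\|R_S)$ and $\mathrm{KL}(P^i_S\|R_S)$ are at most $\chi_i(S)/2$. The transcripts under $P$ and $P^i$ thus each have relative entropy at most $1/32$ with respect to the transcript under $R$. By Pinsker's inequality and the triangle inequality, their total variation distance is at most $1/4$. This contradicts $5/12-1/12=1/3$. ∎

### A.4 Proof of Theorem 5

By Lemma 4, it suffices to prove strong $(d,\theta)$-regularity with $\theta=20\sqrt{\kappa\Delta(d)}$. We may assume $\theta<1$, since otherwise $A=\mathbb R$ works. Note that $\kappa\ge1/2$.

Cut the interval of length $L$ into $\lceil L/d\rceil$ cells of length at most $d$. By Cauchy–Schwarz,
$$2\Delta(d)\ge\sum_{\text{cells }C}\mu(C)^2\ge\frac1{4\lceil L/d\rceil}. \tag{13}$$
If $d>L$, this contradicts $\theta<1$. So $d\le L$, and (13) gives $d/L\le16\Delta(d)$.

In the notation of Section A.1, it follows that $\rho\le2\kappa d/L\le32\kappa\Delta(d)<\theta^2/12$. The third set in (2) is empty, and the rest of that proof applies unchanged. ∎

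### A.5 Proof of Proposition 6

For both laws, $\Delta(d)=\Theta(d)$ when $d\le1$.

For Gumbel noise, $F(t-d)=F(t)^{e^d}$. Using $\log(1/x)\le(1-x)/\sqrt x$ on $(0,1]$,
$$F(t)-F(t-d)\le(e^d-1)F(t)\log\frac1{F(t)}\le(e^d-1)\bar F(t)\sqrt{F(t)}.$$
So (1) holds with $A=\emptyset$ and $\theta=O(d)$.

For Gaussian noise with density $\phi$, let $b=\sqrt{2\log(2/d)}$ and $A=\{|z|>b\}$. Then $\mu(A)\le d$. If $z\in(t-d,t]\setminus A$, then $|t|\le b+1$ and $\phi(z)/\phi(t)\le e^{bd+d^2/2}=O(1)$. The Mills ratio bound $\phi(t)=O\big((1+|t|)F(t)\bar F(t)\big)$ gives (1) with $\theta=O(db)$.

In both cases, apply Lemma 4 with $k=n-1$. ∎

### A.6 Proof of Lemma 7

The binary relative entropy satisfies $\mathrm{kl}(a,p)\ge(\sqrt a-\sqrt p)^2$. By Chernoff's bound, $W\sim\mathrm{Bin}(T,p)$ therefore satisfies $|\sqrt W-\sqrt{Tp}|\le\sqrt L$ with probability at least $1-2e^{-L}$.

With $T=2^s$ and $L=L_s$, this holds for all items and stages except with probability $\sum_s\gamma/(2s^2)\le\gamma$. On this event, each returned item has a strictly larger winning probability than all items after it. This gives (i).

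If $2^{s/2}h>4\sqrt{L_s}$, each of the $r$ most likely winners has a root count exceeding those of all less likely winners by more than $2\sqrt{L_s}$. This gives (ii). ∎

### A.7 Proof of Lemma 8

The winner minimizes $j+V_j$, so
$$p_i=\int\prod_{j\in[K]\setminus\{i\}}\big(1-y(v+i-j)\big)\,dy(v).$$
The products for $i$ and $i+1$ differ in one factor. Hence
$$p_i-p_{i+1}=\int\Pi(v)\,\big[y(v+i)-y(v+i-K)\big]\,dy(v),\qquad\Pi(v)=\prod_{\substack{i-K<s<i\\ s\ne0}}\big(1-y(v+s)\big).$$

By concavity, $\eta:=y(k/2)\ge1/(32k)$. The integrand is nonnegative, so we may restrict to those $v$ with $\eta/4\le y(v)\le\eta/2$. They have total mass $\eta/4$ and satisfy $v<k/2$. For such $v$ there are two cases.

- If $K-i\ge k/2$, the bracket equals $y(v+i)\ge\eta/4$.
- Otherwise $i>k/2$, and the bracket is at least $y(k/2)-y(v)\ge\eta/2$.

At most $3k$ factors of $\Pi(v)$ differ from $1$, and each is at least $1-y(3k)\ge1-\frac3{4k}$. Since $k\ge2$, we get $\Pi(v)\ge(5/8)^6$. Thus $p_i-p_{i+1}=\Omega(k^{-2})$.

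Next, for $v>2k$ and $1\le s<k$, concavity gives $y(v-s)\ge y(v)/2$. Therefore
$$p_i\le p_1\le y(2k)+\int_0^1e^{-(k-1)x/2}\,dx\le\frac5k.$$
The lemma follows from $\sqrt{p_i}-\sqrt{p_{i+1}}\ge(p_i-p_{i+1})/(2\sqrt{p_i})$. ∎

### A.8 Proof of Theorem 9

The attempts make at most $n^2$ calls in total. With probability at least $1-\delta$, all these calls and the parallel run of IIR meet their guarantees. Assume this event. Every completed ranking is then correct by Lemma 7(i), and the parallel run ensures that one is completed. This proves correctness.

On a $k$-edge instance, consider the attempt with parameter $k$. Every call of Peel has at least $k$ consecutive items and $r<\min\{|S|,2k\}$. By Lemmas 7 and 8, and since $k\le n$, it uses $O(k^3\log(n/\delta))$ comparisons.

The block version makes at most $n/k$ such calls. The single version makes at most $n$, followed by a call of IIR on $k$ items. That call uses $O(kn\log(n/\delta))$ comparisons when $n\ge\Delta^{-2}$.

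For a large enough $C_0$, this attempt therefore finishes within its budget. The earlier budgets form a geometric series, and the parallel run at most doubles the total. ∎

### A.9 Proof of Corollary 10

Suppose that $V$ has density $f$ supported on $[0,L]$. The density of $V-V'$ is at most $\int f^2$ by Cauchy–Schwarz. Together with the cell argument in (13), this gives
$$\frac1{2\lceil L/d\rceil}\le\Delta(d)\le d\int f^2. \tag{14}$$

In the first row, $f$ is nonincreasing on $[0,\infty)$, and $1/8\le k\,y(k)\le1/8+1/k\le1/4$. So the instance is a $k$-edge instance. Also,
$$\int f^2\le2\Big(\frac1{64k^3}+\frac1{k^3}\Big).$$
By (14), $\Delta=\Theta(k^{-3})$. Thus $k^3=\Theta(\Delta^{-1})$ and $k^2=\Theta(\Delta^{-2/3})$.

In the last row, $\int f^2=\beta^2/(2\beta-1)$, so (14) gives $\Delta=\Theta_\beta(d)$. Rescaling the spacing to $1$ gives the concave function $y(t)=\min\{1,(dt)^\beta\}$.

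The quantity $k\,y(k)$ is unbounded, grows by a factor of at most $4$ when $k$ doubles, and is at most $1/4$ at $k=2$ for small $d$. The instance is therefore a $k$-edge instance for some $k=\Theta(d^{-\beta/(1+\beta)})$. The second row is the case $\beta=1$.

In all rows, $k\le\Delta^{-2}\le n$ for small $\Delta$, and Theorem 9 gives the stated costs. ∎
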